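# Combining initial segments of lists deterministically

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Mistake bounds, Deterministic algorithms, Minimax analysis

**Abstract.** A combined list takes a top segment from each of $K$ disjoint base lists, $N$ items in total. Warmuth, Koolen and Helmbold showed that every deterministic online learner can be made to miss $KB$ requests when the best combined list misses $B$. We ask how many misses beyond $KB$ are unavoidable. We first extend the Weighted Median algorithm from two lists to any number. The resulting algorithm is efficient and behaves as if there were $N+1$ combined lists instead of roughly $N^{K-1}$. Its loss is optimal up to an absolute constant factor whenever $N\ge K^2$. We then find the excess over $KB$ together with its leading constant. For fixed $K$ and $\ln N\ll B\le N^{o(1)}$, the minimax number of misses is
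$$KB+(1+o(1))\sqrt{2KB\ln N}.$$
The upper bound rests on a geometric fact: the moves that are hard for the learner form an essentially one-dimensional set, however many lists there are.

## 1. Introduction

Suppose that a cache of size $N$ is filled with the tops of $K$ ranked lists. In each trial a learner decides how many items to take from each list. An item is then requested, and the learner incurs a miss if it did not take that item. The learner is compared with the best fixed division of the cache, whose number of misses we call $B$. This problem was introduced by Warmuth, Koolen and Helmbold [12].

They proved two lower bounds for deterministic learners. One is $KB$, and the other is about $K\ln(N/K)$ and applies even when $B=0$. For two lists they gave a deterministic algorithm, the Weighted Median, with loss $2B+O(\sqrt{B\ln N}+\ln N)$, and they left its extension to more lists open.

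The factor $K$ in front of $B$ cannot be removed. Our question concerns the remaining loss. Is the usual square-root regret also multiplied by $K$ when the learner may not randomize? We show that it is not. The minimax excess over $KB$ is asymptotically $\sqrt{2KB\ln N}$. This is almost the same as the term $\sqrt{2(K-1)B\ln N}$ by which the bound of the randomized Hedge algorithm exceeds $B$.

**Previous work.** Our learner is *proper*: it must predict with a member of the comparator class. In the noise-free case, deterministic proper learning is governed by the strong consistency dimension [2], also called the dual Helly number [4]. For combined lists its role is played by $K$, since a set of items fits into a combined list as soon as its deepest members on the $K$ base lists do. Balcázar et al. [2] bound the number of mistakes by this dimension times the logarithm of the size of the class. Hanneke, Livni and Moran [9] replace the logarithm by the Littlestone dimension, at the price of a logarithmic factor. Both methods give bounds of order at least $K^2\ln N$ here when $N$ is large.

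With noise, much more is known for improper learners [1,5,7,10]. For example, Littlestone dimension $d$ allows $2B+O(\sqrt{Bd}+d)$ deterministic mistakes [7]. These learners would overfill the cache. The case $K=2$ is also close to binary search with lies [3,11], from which we borrow a weight function.

**Thresholding the mixture pays for every dimension.** The general approach combines the argument of [2] with Weighted Majority [10]. Give each combined list the weight $\beta^{\text{misses}}$, and keep every item that is contained in more than a fraction $1-1/K$ of the weight. By a union bound these items fit. Since there are roughly $N^{K-1}$ combined lists, the resulting bound is
$$KB+O\big(K^{3/2}\sqrt{B\ln N}+K^2\ln N\big).$$
This is the best bound that we can derive from earlier work. Our two algorithms each improve one of its last two terms by a factor $K$.

**Side length instead of volume.** The total weight above is the expected number of combined lists that hit a random subsample of the requests. Those lists form a simplex. We replace the volume of this simplex by its side length. This leads to the *Weighted Quantile algorithm*, whose loss is at most
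$$KB+K\sqrt{2B\ln(N+1)}+K\ln(N+1)$$
for all $K$, $N$ and $B$. The side length already drives the noise-free analysis in [12], and weighting subsequences of the examples is a known way to tolerate noise [1,5]. What we add is an inequality that lets one combined list serve all subsamples at once.

**Only one direction of fluctuation is costly.** The square-root term is a variance term. The numbers of requests to the $K$ base lists can drift apart in $K-1$ directions, and the bound above pays for all of them. We show that the adversary's nearly optimal moves can be covered by tubes of small total radius. The learner can suppress fluctuations across the tubes almost for free, and it pays only for the direction along them. This reduces $K\sqrt{2B\ln N}$ to $\sqrt{2KB\ln N}$.

**Outline of the paper.** Section 2 fixes the setting. Section 3 presents the Weighted Quantile algorithm. Section 4 gives the learner with the optimal square-root term, using a covering lemma that is proved in Appendix A. The matching lower bound is in Section 5, and we end with open problems in Section 6.

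## 2. Setting

There are $K\ge2$ disjoint base lists with $N\ge1$ slots each. For a nonnegative vector $c$ we write $|c|$ for the sum of its coordinates. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_k$, the all-ones vector is $\mathbf 1$, and $x_+=\max\{x,0\}$. The set of *combined lists* is
$$\mathbb C_{N,K}:=\{c\in\mathbb Z_{\ge0}^K : |c|=N\}.$$
A request is a pair $(k,i)$ naming slot $i$ of base list $k$, and a vector $c$ *misses* it if $c_k<i$. As in [12], we ignore requests for items that are on no base list. Let $V_K(N,B)$ be the least number of misses that a deterministic learner can guarantee on all sequences on which some combined list has at most $B$ misses. The learner may know $B$.

**Fact 2.1** ([12, Sections 5.1 and 5.2]). *We have $V_K(N,0)\ge\log_{K/(K-1)}(N/K+1)$. If $N\ge K$, then $V_K(N,B)\ge KB$.*

Our learners change their state only when they miss. At each miss they append one pair $(k,i)$ with $0\le i\le N+1$ to a *record*. The pair need not be the actual request, but it must be *admissible*: every combined list that misses the pair must also miss the request. After $m$ misses the record therefore has $m$ entries, and some combined list misses at most $B$ of them.

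A *blocker* is a vector $s\in\mathbb C_{N+1,K}$. Every combined list misses at least one of the pairs $(k,s_k)$. In each round of the *blocker game*, Adversary shows a blocker $s$, Learner chooses an index $k$, and $(k,s_k)$ is recorded. The next lemma turns any strategy for this game into a learner, with one round per miss.

**Lemma 2.2.** *Suppose that an index $\kappa(s)$ is assigned to every blocker $s$. Then there is a combined list $c$ such that, for every request missed by $c$, some pair $(\kappa(s),s_{\kappa(s)})$ is admissible.*

**Proof.** If $s_{\kappa(s)}=0$ for some $s$, then that pair is always admissible. Otherwise let $r_k:=\min\{s_k:\kappa(s)=k\}\ge1$. The set is nonempty because $\kappa((N+1)e_k)=k$. If $\sum_k(r_k-1)>N$, then some blocker has $s_k<r_k$ for all $k$, which is impossible for $k=\kappa(s)$. So some combined list has $c_k\ge r_k-1$ for all $k$. If it misses $(k,i)$, then $i\ge r_k$ and $(k,r_k)$ is admissible. □

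## 3. The deterministic algorithm based on quantiles

Fix $\beta\in(0,1)$. When $B=0$ we also allow $\beta=0$. Imagine deleting each entry of the record independently with probability $\beta$. Let $X_k$ be the deepest surviving slot of base list $k$, or $0$ if there is none. For $\alpha\ge1$ define
$$R:=(N+1-|X|)_+,\qquad \Phi_\alpha:=\mathbb E[R^\alpha].$$
The randomness serves only to define these expectations. With probability at least $\beta^B$, all entries missed by the best combined list $c^*$ are deleted. Then $X\le c^*$ and $R\ge1$. Hence
$$\Phi_\alpha=(N+1)^\alpha\ \text{ initially},\qquad \Phi_\alpha\ge\beta^B\ \text{ at all times}.\tag{1}$$

In this section we take $\alpha=1$. Recording $(k,i)$ lowers $\Phi_1$ by $(1-\beta)D_k(i)$, where
$$D_k(i):=\mathbb E\big[\min\{R,(i-X_k)_+\}\big].$$
The function $D_k$ is nondecreasing, with $D_k(0)=0$ and $D_k(N+1)=\Phi_1$. If $s$ is a blocker and $R>0$, then $\sum_k(s_k-X_k)=R$, and so
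$$\sum_{k=1}^K\min\{R,(s_k-X_k)_+\}\ \ge\ R.\tag{2}$$
Thus $\sum_kD_k(s_k)\ge\Phi_1$ for every blocker.

Let $q_k$ be the least integer $q\ge0$ with $D_k(q+1)\ge\Phi_1/K$. These quantiles fit into one combined list. Indeed, if $\sum_kq_k>N$, then some blocker would have $s_k\le q_k$, and hence $D_k(s_k)<\Phi_1/K$, for all $k$.

The *Weighted Quantile algorithm* plays any combined list with $c_k\ge q_k$ for all $k$, and records the requests that it misses. A missed request $(k,i)$ has $i\ge q_k+1$, so it multiplies $\Phi_1$ by at most $1-(1-\beta)/K$. Together with (1), this proves the first bound below.

**Theorem 3.1.** *The number of misses of the Weighted Quantile algorithm satisfies*
$$m\le\frac{B\ln(1/\beta)+\ln(N+1)}{-\ln\big(1-(1-\beta)/K\big)}.$$
*With $\beta=1/\big(1+\sqrt{2\ln(N+1)/B}\big)$, read as $0$ when $B=0$, we have*
$$m\le KB+K\sqrt{2B\ln(N+1)}+K\ln(N+1).$$

The tuning is that of [8]. It uses $-\ln(1-x)\ge x$ and $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$. With Fact 2.1 we obtain
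$$V_K(N,B)=\Theta\big(K(B+\ln N)\big)\qquad\text{for all }N\ge K^2\text{ and }B\ge 0,$$
where the constants are absolute.

### 3.1. Computing the quantiles

Let $M_{j,k}$ count the recorded entries of base list $k$ that are deeper than slot $j$. The $X_k$ are independent, and $\mathbb P(X_k\le j)=\beta^{M_{j,k}}$. For $0\le j\le N$,
$$D_k(j+1)-D_k(j)=\mathbb P(1\le j+1-X_k\le R)=\beta^{M_{j,k}}\;\mathbb P\Big(\sum_{l\ne k}X_l\le N-j\Big).$$
The distributions of the $K$ sums on the right, truncated at $N$, can be assembled from prefix and suffix sums with $O(K)$ convolutions. Using Fast Fourier Transforms as in [12], an update takes $O(KN\ln N)$ arithmetic operations.

For $K=2$ and $k=1$ the right-hand side is $\beta^{M_{j,1}+M_{N-j,2}}$, the usual weight of the combined list $(j,N-j)$. So for two lists we recover the Weighted Median rule.

## 4. An algorithm with the optimal square-root term

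Fix $\eta\in(0,1]$, and put $\alpha=1+\eta$, $\Phi=\Phi_\alpha$ and $\beta=e^{-\varepsilon}$ for a small $\varepsilon>0$. In this section all constants, including those in $O(\cdot)$, depend only on $K$ and $\eta$. In particular they do not depend on $N$, on $\varepsilon$ or on the record.

We play the blocker game in blocks of bounded length. Our goal is that a block of $T$ rounds takes the potential from $\Phi$ to a value $\Phi'$ with
$$\ln\frac{\Phi'}{\Phi}\le-\frac{\varepsilon T}{K}\Big(1-\frac{(1+4\eta)\varepsilon}{2K}\Big).\tag{3}$$

### 4.1. Freezing the weights for one block

At the start of a block, reweight the distribution of $X$ by $R^\alpha/\Phi$, so that $R>0$ almost surely. Let $Y_k:=X_k+RU_k$, where the $U_k\in[0,1]$ are independent of each other and of $X$, and $U_k\ge u$ has probability $(1-u)^\alpha$. We write $\mathbb Q$ for the law of $(X,Y)$ and keep it fixed throughout the block.

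Let $\ell$ be the number of entries recorded during the block that $Y$ misses. We claim that
$$\Phi'/\Phi\le\mathbb E_{\mathbb Q}\big[e^{-\varepsilon\ell}\big].\tag{4}$$
To see this, fix $X$ and assign to a new entry $(k,i)$ the number $u=\min\{1,(i-X_k)_+/R\}$. Then $Y$ hits this entry with probability $(1-u)^\alpha$. Let $\bar u_k$ be the largest such number among the surviving new entries of base list $k$, or $0$ if there are none. The new value of $R$ is
$$R\Big(1-\sum_k\bar u_k\Big)_+\le R\prod_k(1-\bar u_k).$$
Its $\alpha$-th power is thus at most $R^\alpha$ times the probability that $Y$ hits all surviving new entries. Averaging over the deletions and over $X$ gives (4).

For a blocker $s$ define
$$\theta_k(s):=\mathbb Q(Y_k<s_k),\qquad \sigma(s):=\sum_k\theta_k(s)-1,\qquad z(s):=\frac{K\theta(s)-\mathbf 1}{\varepsilon}.$$
Note that $\theta_k(s)$ is a nondecreasing function of $s_k$ alone. Given $X$, let $u_k:=\min\{1,(s_k-X_k)_+/R\}$. We say that $X$ has *type $j$ at $s$* if $\|u-e_j\|_1\le1/4$. An outcome $(X,Y)$ is *clean for $s$* if $X$ has some type $j$ at $s$, and $Y_k<s_k$ holds exactly for $k=j$. The following lemma is the reason for taking $\alpha>1$.

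**Lemma 4.1.** *Every blocker has $\sigma(s)\ge0$. With $C_1:=18K/\eta$, the outcome is clean for $s$ with probability at least $1-C_1\sigma(s)$.*

**Proof.** Let $\varphi(u):=1-(1-u)^\alpha$. Since $(1-u)^\eta\le1-\eta u$, we have $\varphi(u)\ge u+\eta u(1-u)$. The variable $\xi:=\sum_k\varphi(u_k)-1$ has mean $\sigma(s)$ and satisfies
$$\xi\ge\Big(\sum_ku_k-1\Big)+\eta\sum_ku_k(1-u_k).$$
Both terms are nonnegative, the first by (2). Let $u_j\ge1/K$ be the largest coordinate. Then $1-u_j\le K\xi/\eta$, and so
$$d:=\|u-e_j\|_1=\Big(\sum_ku_k-1\Big)+2(1-u_j)\le\frac{3K\xi}{\eta}.$$
By Markov's inequality, $d>1/4$ has probability at most $4\,\mathbb E_{\mathbb Q}d$. Given $X$, the set $\{k:Y_k<s_k\}$ differs from $\{j\}$ with probability at most $(1-u_j)^\alpha+\sum_{k\ne j}\varphi(u_k)\le2d$. The total failure probability is at most $6\,\mathbb E_{\mathbb Q}d\le C_1\sigma(s)$. □

### 4.2. The hard blockers lie in thin tubes

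If $\sigma(s)$ is much larger than $\varepsilon$, then Learner makes more progress than (3) requires. We now study the remaining blockers.

Call a set $Z\subseteq\mathbb R^K$ *$\tau$-thin* if $-\tau\le\sum_kz_k\le\tau$ for all $z\in Z$, and for all $p,q\in Z$ there is an index $j$ such that every $k\ne j$ satisfies:

- (a) $|p_k-q_k|\le|p_j-q_j|+\tau$.
- (b) If $|p_k-q_k|>\tau$, then no $z\in Z$ has both $z_j>\max\{p_j,q_j\}$ and $z_k>\max\{p_k,q_k\}$.

Subsets of $\tau$-thin sets are $\tau$-thin, and scaling a set scales $\tau$ by the same factor.

**Lemma 4.2.** *The set $Z:=\{z(s):s\text{ is a blocker with }\sigma(s)\le\varepsilon\}$ is $C_2$-thin, where $C_2:=3KC_1$.*

**Proof.** The coordinate sums are $K\sigma(s)/\varepsilon\in[0,K]$. Fix blockers $s,s'$ with $\sigma(s),\sigma(s')\le\varepsilon$, and let $h_i:=|s_i-s'_i|$.

Call $(j,k)$ a *switch* if $j\ne k$ and some $X$ with $R>0$ has type $j$ at $s$ and type $k$ at $s'$. In that case $s_j>s'_j$ and $s_k<s'_k$. Moreover,
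$$\sum_{i\ne j}(s_i-X_i)_+\le R/4,\qquad\sum_{i\ne k}(s'_i-X_i)_+\le R/4.$$
Writing $s_j=s'_j+h_j$ and $s'_k=s_k+h_k$, we find
$$N+1+\tfrac12\sum_ih_i=\sum_i\max\{s_i,s'_i\}\le|X|+\frac R2+h_j+h_k<N+1+h_j+h_k.$$
So each switch carries more than half of $\sum_ih_i$, and any two switches share an index. The switches are edges of a bipartite graph, with sides $\{i:s_i>s_i'\}$ and $\{i:s_i<s_i'\}$. Hence they all share one index. Call it $j$, choosing it arbitrarily if there are no switches.

Let $A_k$ be the event that exactly one of $Y_k<s_k$ and $Y_k<s'_k$ holds. Then $\mathbb Q(A_k)=|\theta_k(s)-\theta_k(s')|$. For $k\ne j$, consider an outcome in $A_k$ that is clean for $s$ and $s'$. It has type $k$ at exactly one of the two blockers, and therefore type $j$ at the other. So it lies in $A_j$. Lemma 4.1 now gives $\mathbb Q(A_k)\le\mathbb Q(A_j)+2C_1\varepsilon$, which proves (a).

For (b), suppose that $\mathbb Q(A_k)>3C_1\varepsilon$ and that $z(s'')$ violates the condition, where $\sigma(s'')\le\varepsilon$. By monotonicity of $\theta_j$ and $\theta_k$,
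$$s''_j>\max\{s_j,s'_j\},\qquad s''_k>\max\{s_k,s'_k\}.$$
Some outcome in $A_k$ is clean for all three blockers. Its types at $s$ and $s'$ are $j$ and $k$ in some order. At $s''$ it therefore has both $u_j\ge3/4$ and $u_k\ge3/4$, so it has no type there. This is a contradiction. □

Let $H:=\{q\in\mathbb R^K:\sum_kq_k=0\}$. A *tube* of radius $w$ is the set of points of $\mathbb R^K$ at distance less than $w$ from a line in $H$, called its axis. We prove the next lemma in Appendix A.

**Lemma 4.3.** *For every $K$ and $\omega>0$ there is a $\tau\in(0,1/4]$ with the following property. For every $\tau$-thin subset $Z$ of the closed unit ball, there are finitely many tubes with radii summing to at most $\omega$ such that each closed ball of radius $\tau$ centered in $Z$ lies in one of them.*

### 4.3. Playing one round

Let $\Lambda:=K/\eta$. Take $\tau$ from Lemma 4.3 for $\omega=\eta/(32\Lambda)$, and put $\rho:=C_2/(4\tau)$. Note that $\rho\ge C_2\ge2K+4$.

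Let $Z_0$ consist of the points of norm at most $4\rho$ in the set $Z$ of Lemma 4.2. Apply Lemma 4.3 to $Z_0/(4\rho)$ and scale back. We obtain tubes of radii $w_i$ such that every ball of radius $C_2$ centered in $Z_0$ lies in one of them, and
$$W:=\Lambda\sum_iw_i\le\eta\rho/8.$$

We use the method of conjugate potentials (see [6]), with a regularizer that is strongly curved across the tubes. If $q\in H$ has distance $d$ from the $i$-th axis, let
$$f_i(q):=\begin{cases}d^2/2&\text{if }d\le w_i,\\ w_id-w_i^2/2&\text{otherwise.}\end{cases}$$
This function is convex, continuously differentiable and $w_i$-Lipschitz. On $H$ define
$$F(q):=\frac{\|q\|^2}{2(1+\eta)}+\Lambda\sum_i\big(f_i(q)-f_i(0)\big),\qquad\Psi(y):=\max_{q\in H}\big(\langle q,y\rangle-F(q)\big).$$
The second term of $F$ is $W$-Lipschitz and vanishes at $0$. Therefore
$$\Psi(y)\ge\frac{1+\eta}2\big(\|y\|-W\big)_+^2,\qquad\Psi(0)\le\frac{1+\eta}2W^2\le\frac{\rho^2}2.\tag{5}$$

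Let $v_k:=e_k-\mathbf 1/K$. Learner keeps a vector $y\in H$, which is $0$ at the start of the block. When shown $s$, it chooses the index $k$ that maximizes
$$z_k(s)-\Psi(y+v_k)+\Psi(y),$$
and adds $v_k$ to $y$. We call this maximum the *gain* $\gamma$ of the round.

**Lemma 4.4.** *If $\|y\|<\rho$ at the start of the round, then*
$$\gamma\ge\max_kz_k(s)-3\rho-1\qquad\text{and}\qquad\gamma\ge-\frac{1+2\eta}{2K}.$$

**Proof.** Write $z=z(s)$, and let $p$ be the maximizer in $\Psi(y)$. Then $\nabla F(p)=y$, so $\|p\|\le(1+\eta)(\rho+W)\le3\rho$. Let $D_F(q,p):=F(q)-F(p)-\langle y,q-p\rangle$ be the Bregman divergence. Since $\langle p,v_k\rangle=p_k$,
$$\Psi(y+v_k)-\Psi(y)=p_k+x_k,\qquad x_k:=\max_{q\in H}\big(\langle q-p,v_k\rangle-D_F(q,p)\big).$$
We have $\|v_k\|\le1$ and $D_F(q,p)\ge\|q-p\|^2/4$. Hence $0\le x_k\le1$, and the maximum is attained within distance $4$ of $p$. As $\gamma=\max_k(z_k-p_k-x_k)$, the first bound follows.

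If $z_k\ge p_k+1$ for some $k$, then $\gamma\ge0$ and we are done. So assume that $z_k<p_k+1$ for all $k$. By Lemma 4.1, $\sum_kz_k\ge0=\sum_kp_k$. It follows that $\sum_kz_k<K$ and $\|z-p\|_1\le2K$. Thus $\sigma(s)\le\varepsilon$ and $\|z\|\le4\rho$, so that $z\in Z_0$. The ball of radius $4$ around $p$ therefore lies in a single tube.

Let $P$ be the orthogonal projection of $H$ onto the $K-2$ directions perpendicular to the axis of that tube. On this ball,
$$D_F(q,p)\ge\tfrac12\langle q-p,A(q-p)\rangle,\qquad A:=\frac{I}{1+\eta}+\Lambda P.$$
Hence $x_k\le\frac12\langle v_k,A^{-1}v_k\rangle$. Since $\sum_kv_kv_k^{\top}$ is the identity on $H$,
$$\sum_kx_k\le\tfrac12\operatorname{tr}A^{-1}\le\tfrac12\Big(1+\eta+\frac{K-2}{\Lambda}\Big)\le\frac{1+2\eta}2.$$
The maximum $\gamma$ is at least the average of $z_k-p_k-x_k$ over $k$, which gives the second bound. □

### 4.4. Ending the block

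Put $T_0:=\lceil2K\rho^2/\eta\rceil$ and $C_3:=KT_0^2+\rho^2+3\rho+1$. The block ends after the first round in which one of the following happens:

1. The blocker shown has $\max_kz_k(s)\ge C_3$.
2. The updated vector has $\|y\|\ge\rho$.
3. The block has lasted $T_0$ rounds.

Let $s^1,\dots,s^T$ be the blockers of the block, $k_1,\dots,k_T$ the chosen indices, $\gamma_1,\dots,\gamma_T$ the gains, and $y$ the final vector. Define
$$\Sigma:=\sum_{t=1}^Tz_{k_t}(s^t)=\Psi(y)-\Psi(0)+\sum_{t=1}^T\gamma_t,\qquad\Gamma:=K\,\mathbb E_{\mathbb Q}\big[(\ell-T/K)^2\big].$$
We have $\mathbb E_{\mathbb Q}[\ell-T/K]=\varepsilon\Sigma/K$ and $|\ell-T/K|\le T_0$. Expanding $e^{-\varepsilon(\ell-T/K)}$ in (4) and using $\ln x\le x-1$ gives
$$\ln\frac{\Phi'}{\Phi}\le-\frac{\varepsilon T}K+\frac{\varepsilon^2}K\Big(\frac\Gamma2-\Sigma\Big)+O(\varepsilon^3).$$
So (3) holds for all sufficiently small $\varepsilon$ once we show that
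$$\frac\Gamma2-\Sigma\le\frac{(1+3\eta)T}{2K}+O(\varepsilon).\tag{6}$$

Suppose first that condition 1 occurs. Apply the first bound of Lemma 4.4 to the last round and the second bound to the other rounds. With (5), this gives $\Sigma\ge KT_0^2-(1+2\eta)T/(2K)$. Since $\Gamma\le KT_0^2$, inequality (6) follows.

Otherwise every $z(s^t)$ has coordinates below $C_3$ and a nonnegative sum. Hence $\theta_k(s^t)=1/K+O(\varepsilon)$ for all $k$ and $t$. For fixed $k$ the events $\{Y_k<s^t_k\}$ are nested, so they all agree outside an event of probability $O(\varepsilon)$. By Lemma 4.1, exactly one of the $K$ events $\{Y_k<s^1_k\}$ occurs, again up to probability $O(\varepsilon)$. Outside these exceptions, the $k$-th event implies that $\ell$ is the number of rounds in which $k$ was chosen, which is $y_k+T/K$. Therefore $\Gamma=\|y\|^2+O(\varepsilon)$.

By Lemma 4.4, it remains to check that
$$\tfrac12\|y\|^2-\Psi(y)+\Psi(0)\le\frac{\eta T}{2K}.$$
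If $\|y\|\ge\rho$, then (5) and $W\le\eta\rho/8$ give
$$\Psi(y)-\Psi(0)\ge\frac{1+\eta}2\Big(1-\frac\eta4\Big)\|y\|^2\ge\frac12\|y\|^2,$$
as needed. If $\|y\|<\rho$, then $T=T_0$, and $\frac12\|y\|^2-\Psi(y)+\Psi(0)\le\rho^2\le\eta T_0/(2K)$. This proves (6), and with it (3).

### 4.5. Tuning

Given a small $\delta>0$, choose
$$\varepsilon:=\frac{2K\delta}{(1+4\eta)(K+\delta)}.$$
The right-hand side of (3) is then $-\varepsilon T/(K+\delta)$. All but at most $T_0$ of the $m$ rounds belong to completed blocks. Summing (3) over these blocks and using (1), we get
$$m\le T_0+(K+\delta)B+(1+\eta)(1+4\eta)\frac{(K+\delta)^2}{2K\delta}\ln(N+1).$$
As $\delta\to0$, the constant $T_0$ becomes negligible against the last term, uniformly in $N$. Since $\eta$ was arbitrary, Lemma 2.2 yields the following upper bound.

**Theorem 4.5.** *For all $K\ge2$ and $\eta>0$ there is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $N\ge1$, some deterministic learner satisfies*
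$$m\le(K+\delta)B+(1+\eta)\frac{K}{2\delta}\ln(N+1)$$
*on every request sequence. In particular, for fixed $K$ and $B/\ln(N+1)\to\infty$, the choice $\delta=\sqrt{K\ln(N+1)/(2B)}$ gives*
$$V_K(N,B)\le KB+(1+o(1))\sqrt{2KB\ln(N+1)}.$$

## 5. Lower bounds

We start with a game on two lists in Section 5.1. In Section 5.2 we play many short copies of it, while the other $K-2$ lists hold one special item each, as in the $KB$ bound of [12]. After each copy, Adversary may either keep the winner of the two-list game or give up one of the special items. Learner has to guard against both choices.

### 5.1. Two lists and one spare slot

Let $n\ge2$, and call the vectors $(i,n-i)$ with $0\le i\le n$ *candidates*. In each round, Learner names nonnegative integers with $c_1+c_2\le n+1$, so it has one slot more than the candidates. Adversary then requests $(1,c_1+1)$ or $(2,c_2+1)$, but may not go beyond slot $n$. We use Berlekamp's binomial weights [3] (see also [5,11]).

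**Lemma 5.1.** *If $(n+1)\,\mathbb P(\mathrm{Bin}(\mu,\frac12)\le b)>\mu$, then Adversary can play $\mu$ rounds while some candidate has at most $b$ misses.*

**Proof.** When $r$ rounds remain, give a candidate with $e$ misses the weight $\mathbb P(\mathrm{Bin}(r,\frac12)\le b-e)$. Average its next weight over the two possible requests. If the candidate misses at most one of them, this average is at least its present weight. If it misses both, the average is smaller by at most $1/2$. The latter requires $n-c_2\le i\le c_1$, which holds for at most two candidates. So one of the two requests lowers the total weight by at most $1$.

A request beyond slot $n$ is missed by all candidates, so the other request is at least as good. Since $2n>n+1$, they cannot both be beyond slot $n$. The total weight thus stays positive for $\mu$ rounds of legal play. □

### 5.2. Lower bound using all lists

Fix $K\ge2$ and $\eta\in(0,1/2)$. We consider $B,N\to\infty$ with $B/\ln N\to\infty$ and $\ln B/\ln N\to0$. Let $S\ge K^2/\eta^2$ be a fixed multiple of $K$, and set
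$$n:=\big\lfloor N^{(1-\eta)K/(2S)}\big\rfloor,\qquad b:=\Big\lfloor\frac{(1-\eta)B}S\Big\rfloor,\qquad g:=\big\lfloor2(1-\eta)\sqrt{b\ln n}\big\rfloor,\qquad\mu:=2b+g.$$
Then $g=o(b)$ and $\mu=n^{o(1)}$. The standard entropy estimate for binomial coefficients gives
$$\mathbb P\big(\mathrm{Bin}(\mu,\tfrac12)=b\big)\ge\frac1{\mu+1}\exp\Big(-(1+o(1))\frac{g^2}{4b}\Big)=n^{-(1-\eta)^2+o(1)}.$$
So the hypothesis of Lemma 5.1 eventually holds.

Adversary maintains a *base vector* $a$, which starts at $0$ and only increases. The final comparator will be at least $a$ in every coordinate. We call $r:=N-|a|$ the *room*. Whenever Learner plays $c_k<a_k$, Adversary requests $(k,a_k)$. Such a miss costs the comparator nothing, and we do not count it. We may therefore assume that $c\ge a$.

**One stage.** Let $U:=(2K-3)n+1$ and $w:=\lfloor r/U\rfloor$. We check below that $w\ge1$. Adversary first raises $a_1$ until the room is exactly $wU$. It then measures slots in units of $w$, starting from $a$. That is, Learner's list is read as $\tilde c_k:=\lfloor(c_k-a_k)/w\rfloor$, and the request $(k,i)$ stands for slot $a_k+iw$. Note that $|\tilde c|\le U$. In each trial:

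1. If $\tilde c_j<2n$ for some $j\ge3$, Adversary requests $(j,2n)$.
2. Otherwise $\tilde c_1+\tilde c_2\le n+1$, and Adversary plays the next round of Lemma 5.1.

Learner misses in both cases. The stage ends after $\mu$ trials of the second kind. Let $j\ge3$ be the list whose special item was requested least often in the stage, say $b+t$ times. For $K=2$ put $t=0$. Learner has missed at least $2b+g+(K-2)(b+t)$ times.

Adversary now chooses one of two ways to increase $a$. Each comes with a *charge*, which bounds the number of requests of this stage that the new base vector misses.

- *Zoom.* Add $w\,(i,n-i,2n,\dots,2n)$, where $(i,n-i)$ is the candidate from Lemma 5.1. The charge is $b$, and the new room is $w$.
- *Drop* (only for $K\ge3$). Add $w\,(n,n,2n,\dots,2n)$ with the $j$-th entry replaced by $0$. The charge is $b+t$, and the new room is $(n+1)w$.

The number of misses in the stage exceeds $K$ times the charge by at least
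$$g+(K-2)t\quad\text{after a zoom},\qquad g-2t\quad\text{after a drop}.$$
We call these two numbers the *profits*. Their average with weights $2/K$ and $1-2/K$ is exactly $g$, whatever Learner does.

**Choosing between the two.** After $h$ stages, of which $\zeta$ ended in a zoom, let $\Pi$ be the total profit and $\Delta:=\zeta-2h/K$. Adversary always takes the option that maximizes the new value of $\Pi-\eta g\Delta^2$. Under the weights above, the change in $\Delta$ has mean $0$ and mean square at most $1$. By induction,
$$\Pi\ge(1-\eta)gh+\eta g\Delta^2.$$
The stages stop when $h=S$ or $\zeta=2S/K$. With $x:=S-h$, in both cases $\Delta^2\ge4x^2/K^2$. Hence
$$\Pi\ge(1-\eta)gS-gx+\frac{4\eta gx^2}{K^2}\ge(1-\eta)gS-\frac{gK^2}{16\eta}\ge(1-2\eta)gS.\tag{7}$$

**There is enough room.** We have $U\le2Kn$. As long as $r\ge U$, a zoom divides the room by at most $4Kn$, and a drop divides it by at most $4K$. At the start of any stage there have been at most $2S/K-1$ zooms, so $r\ge nN^\eta/(4K)^S\ge U$ for large $N$. Similarly, the final room is at least $N^\eta/(4K)^S\ge K$.

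**There is enough budget.** The profit of a zoom exceeds that of a drop by $Kt$, and $|\Delta|\le S$ under either option. So a drop is chosen only if $Kt\le\eta gS^2$. Every charge is therefore at most $b+gS^2$, and the total charge $E$ satisfies
$$E\le Sb+gS^3\le B$$
for large $N$. If a stage never ends, then Learner misses infinitely often, while some zoom option stays within this budget. We may thus assume that all stages end.

**Spending the rest.** Finally, Adversary fixes a blocker $s\ge a+\mathbf 1$. For $K(B-E)$ trials it requests a pair $(k,s_k)$ that Learner misses. If $k$ is the index requested least often, then the combined list $s-e_k\ge a$ misses at most $B-E$ of these requests, and at most $B$ overall. Learner has missed at least
$$KE+\Pi+K(B-E)=KB+\Pi$$
times. Since $gS=\big((1-\eta)^2+o(1)\big)\sqrt{2KB\ln N}$ and $\eta$ is arbitrary, (7) gives the lower bound in our main result. The upper bound is Theorem 4.5.

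**Theorem 5.2.** *Fix $K\ge2$. If $B/\ln N\to\infty$ and $\ln B/\ln N\to0$, then*
$$V_K(N,B)=KB+(1+o(1))\sqrt{2KB\ln N}.$$

### 5.3. Discussion

The trade-off in Theorem 4.5 is also optimal. Fix $K$, and let $\delta\to0$ with $\ln(1/\delta)=o(\ln N)$. Suppose that a deterministic learner guarantees $m\le(K+\delta)B+A$ on all sequences. Applying Theorem 5.2 with $B=\lfloor K\ln N/(2\delta^2)\rfloor$ gives
$$A\ge(1-o(1))\frac K{2\delta}\ln N.$$

In the opposite regime, where $K$ is fixed and $B=o(\ln N)$, the Weighted Quantile algorithm is asymptotically optimal. Taking $\beta=B/\ln N$ in Theorem 3.1 and comparing with Fact 2.1, we get $V_K(N,B)=(1+o(1))\log_{K/(K-1)}N$.

## 6. Open problems

We have determined the deterministic minimax loss up to an absolute constant for $N\ge K^2$, and its excess over $KB$ up to a factor $1+o(1)$ in the range of Theorem 5.2. Several questions remain.

- The threshold $\delta_0$ in Theorem 4.5 comes from a compactness argument, and we make no claim about the running time of that learner. Is there an efficient learner with loss $KB+O(\sqrt{KB\ln N}+K\ln N)$, with a constant that does not depend on $K$?
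- When $B$ is proportional to $\ln N$, our bounds do not determine the leading constant of $V_K(N,B)$ for $K\ge3$.
- Our lower bound needs $B\le N^{o(1)}$. What is the excess over $KB$ when $B$ is a fixed power of $N$?

## Appendix A. Covering thin sets: proof of Lemma 4.3

We first treat a compact $0$-thin set $Z$. Such a set lies in $H$.

**Splitting into pieces.** For $z\in Z$, let $G(z)$ be the set of pairs $\{j,k\}$ such that no point of $Z$ strictly exceeds $z$ in both coordinates $j$ and $k$. For every other pair, choose a witness in $Z$ that does. Then choose an open box with rational corners around $z$, so small that each witness exceeds the entire box in its two coordinates.

Group the points of $Z$ by their box and by $G(z)$. There are countably many groups. A group $\mathcal S$ with common set of pairs $G$ has two properties:

- (A1) If $\{j,k\}\in G$ and $p,q\in\mathcal S$, then $(p_j-q_j)(p_k-q_k)\le0$.
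- (A2) For distinct $p,q\in\mathcal S$ there is a $j$ with $p_j\ne q_j$ such that $\{j,k\}\in G$ for every other $k$ with $p_k\ne q_k$.

Property (A1) follows from the definition of $G$. For (A2), take the index $j$ from the definition of thinness. Condition (a) gives $p_j\ne q_j$. If $p_k\ne q_k$ and $\{j,k\}\notin G$, then the witness for this pair would violate condition (b). Both properties pass to subsets.

**Each piece lies on countably many curves.** We show that every bounded $\mathcal S\subseteq H$ with (A1) and (A2) is covered by countably many curves of finite length in $H$. The proof is by induction on the size of the set $I$ of coordinates that are not constant on $\mathcal S$. If $I$ is empty, then $\mathcal S$ has at most one point.

Otherwise fix $p\in\mathcal S$. Suppose that every point of $\mathcal S$ agrees with $p$ in some coordinate from $I$. Then $\mathcal S$ is a finite union of sets to which the induction hypothesis applies.

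In the remaining case, some point differs from $p$ in all coordinates from $I$. By (A2), there is a $j\in I$ with $\{j,k\}\in G$ for all other $k\in I$. By (A1), any $q,q'\in\mathcal S$ with $q_j<q'_j$ satisfy $q_k\ge q'_k$ for all $k\ne j$. Since both points lie in $H$,
$$\|q-q'\|_1=2(q'_j-q_j).\tag{A.1}$$

Split $\mathcal S$ into levels according to the $j$-th coordinate. For each level with more than one point, choose an index $k$ and a rational number strictly between the $k$-th coordinates of two of its points. By the monotonicity just shown, different levels receive different choices. So there are countably many such levels, and the induction hypothesis applies to each.

By (A.1), the points that are alone in their levels are a Lipschitz function of their $j$-th coordinate. Extending this function by continuity and linear interpolation puts them on one curve of finite length. This completes the induction.

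**Curves lie in thin tubes.** We use the standard approximation by inscribed polygons. Cut a curve of length $L$ into finitely many arcs, with lengths $L_i$ and chord lengths $d_i$. The distances from a point of the $i$-th arc to the two endpoints sum to at most $L_i$. So the arc lies within distance $\frac12\sqrt{L_i^2-d_i^2}$ of a line in $H$ containing its chord. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{L_i^2-d_i^2}\le\sqrt{2L\Big(L-\sum_id_i\Big)}.$$
By the definition of length, the right-hand side can be made arbitrarily small.

We can therefore cover the $l$-th of our countably many curves by tubes of total radius at most $\omega2^{-l}$, for $l=1,2,\dots$. Tubes are open and $Z$ is compact, so finitely many of them cover $Z$. By compactness again, there is a $\lambda>0$ such that each ball of radius $\lambda$ centered in $Z$ lies in one of these tubes.

**Passing to positive $\tau$.** Suppose that the lemma fails for some $K$ and $\omega$. Then for each $n\ge4$ there is a nonempty counterexample $Z_n$ with $\tau=1/n$. The nonempty compact subsets of the closed unit ball form a compact space in the Hausdorff metric. So along a subsequence, the closures of the $Z_n$ converge to a compact set $Z$.

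This limit is $0$-thin. Its points clearly lie in $H$. Given $p,q\in Z$, approximate them by $p^n,q^n\in Z_n$, and pass to a subsequence on which the index $j$ is constant. Condition (a) passes to the limit. A violation of (b) in $Z$ consists of strict inequalities, so it would give a violation in $Z_n$ for large $n$.

Take the tubes and the number $\lambda$ found above for $Z$. For large $n$ in the subsequence, we have $1/n<\lambda/2$, and every point of $Z_n$ is within $\lambda/2$ of $Z$. The same tubes then work for $Z_n$, which is a contradiction. □

## References

[1] P. Auer, P.M. Long, Structural results about on-line learning models with and without queries, Mach. Learn. 36 (1999) 147–181.

[2] J.L. Balcázar, J. Castro, D. Guijarro, H.U. Simon, The consistency dimension and distribution-dependent learning from queries, Theor. Comput. Sci. 288 (2002) 197–215.

[3] E.R. Berlekamp, Block coding for the binary symmetric channel with noiseless, delayless feedback, in: H.B. Mann (Ed.), Error-Correcting Codes, Wiley, 1968, pp. 61–88.

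[4] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, in: Proceedings of the 33rd Conference on Learning Theory, 2020.

[5] N. Cesa-Bianchi, Y. Freund, D.P. Helmbold, M.K. Warmuth, On-line prediction and conversion strategies, Mach. Learn. 25 (1996) 71–110.

[6] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[7] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, in: Proceedings of the 36th Conference on Learning Theory, 2023, arXiv:2302.13849.

[8] Y. Freund, R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. Syst. Sci. 55 (1997) 119–139.

[9] S. Hanneke, R. Livni, S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, in: Proceedings of the 34th Conference on Learning Theory, 2021, arXiv:2102.01646.

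[10] N. Littlestone, M.K. Warmuth, The Weighted Majority algorithm, Inf. Comput. 108 (1994) 212–261.

[11] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann, J. Spencer, Coping with errors in binary search procedures, J. Comput. Syst. Sci. 20 (1980) 396–404.

[12] M.K. Warmuth, W.M. Koolen, D.P. Helmbold, Combining initial segments of lists, Theor. Comput. Sci. 519 (2014) 29–45.
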